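\documentclass[11pt,authoryear,3p]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ALG}{\textsc{alg}}
\newcommand{\OPT}{\textsc{opt}}
\newcommand{\REF}{\textsc{ref}}
\newcommand{\COL}{\textsc{COL}}
\newcommand{\RCOL}{\textsc{RCOL}}
\newcommand{\WTA}{\textsc{WTA}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\begin{frontmatter}

\title{Dynamic Batching of Online Arrivals: Randomization Beats the Deterministic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A service provider that enjoys economies of scale has to weigh the savings from a larger batch against the time spent collecting it. We study this trade-off in the model of Bhimaraju, Etesami, and Varshney, where arrivals are processed in order, a batch has a monotone subadditive cost, and the objective is waiting time plus processing cost. In terms of a curvature parameter $\Gamma\in[\frac12,1]$, they proved a competitive ratio of $1+1/\Gamma\le3$ and a deterministic lower bound of $1/\Gamma\le 2$. We give a randomized algorithm with ratio $1/(1-e^{-\Gamma})\le2.542$ against an oblivious adversary. Its deterministic version attains $1+1/\Gamma$ without knowing $\Gamma$, and loses this factor only on the processing part of the optimal cost. For every $\Gamma<1$, we then construct cost functions on which every deterministic algorithm has a ratio above $2$ and above our randomized ratio. At $\Gamma=\frac12$, these lower bounds approach $(3+\sqrt5)/2\approx2.618$. Finally, for every $\Gamma<1$, we show that $1+1/\Gamma$ is exactly the best worst-case ratio among deterministic algorithms that empty the queue with each batch.
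\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Requests that arrive over time are often cheaper to serve together than one by one. A ride-hailing platform finds better matches in a larger pool of riders, a laboratory needs fewer tests per specimen when it pools more specimens, and a data pipeline spreads its start-up overhead over all the records in a job. In each case, the requests that came first pay for these savings by waiting. The provider must decide when to stop collecting, usually without knowing when the next request will come or how well it will combine with those already present.

\citet{BEV2023} formulated this decision as an online problem in which \emph{samples} are processed in order of arrival and a batch $\cX$ costs $f(\cX)$, for a monotone subadditive function $f$. Their algorithm \textsc{WaitTillAlpha} (\WTA) empties the queue when the waiting time accumulated in it reaches $\alpha$ times the cost of processing it. Their main theorem bounds its competitive ratio by $(1+1/\alpha)\max\{1,\alpha/\Gamma\}$, where
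\begin{align}
\Gamma=\Gamma(f)=\inf_{\cX,\cY}\frac{f(\cX\cup\cY)}{f(\cX)+f(\cY)}\in\left[\tfrac12,1\right].
\label{eq:gamma}
\end{align}
This is $1+1/\Gamma$ if $\alpha$ is tuned to $\Gamma$, and $3$ for the universal choice $\alpha=\frac12$. They also proved a lower bound of $1/\Gamma$ for deterministic algorithms, and asked for better algorithms and better lower bounds. We provide both.

\WTA\ forgets the past each time it empties the queue. Our algorithms keep solving the offline problem on the whole history, with the processing cost discounted by a factor $z\le1$, and act only when it is certain that the discounted optimum has already processed a sample that is still in their queue. The waiting time is then bounded by the discounted optimal value, and the processing cost by $1/\Gamma$ times the derivative of that value in $z$. These two bounds combine well when $z$ is random.

\subsection{Other related work}

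To our knowledge, the bounds of \citet{BEV2023}, which improve on earlier ones for group testing \citep{BV2022}, are the best previously known for this model.

A constant processing cost gives the TCP acknowledgement problem, whose optimal ratios are $2$ for deterministic algorithms \citep{DGS2001} and $e/(e-1)$ for randomized ones \citep{KKR2003,Seiden2000}. From \citet{KKR2003} we take the idea of drawing one threshold $z$, with an exponential density, for the entire input. From \citet{DGS2001} we take the idea of proving a lower bound by comparing with several offline schedules at once. Our decision rule uses a form of the work function for metrical task systems \citep{BLS1992}.

The closest recent work concerns a different objective, in which each batch is charged only its \emph{longest} wait. For that objective, \citet{LRLT2026} and \citet{LRL2026} obtain the ratios $2$ and $e/(e-1)$ under subadditive costs. The former set deadlines through an offline dynamic program, justify them by an exchange argument, and express the service cost as the derivative of the waiting cost in a random parameter. Our analysis has counterparts of all three steps. The latter obtain $\rho+1$ and $1/(1-e^{-1/\rho})$ when a batch can only be priced within a factor $\rho$, using the same family of densities as we do. These results do not cover the sum of waiting times, and Sec.~\ref{sec:lower-bound} shows that their deterministic ratio of $2$ is unattainable here.

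Other extensions of TCP acknowledgement allow general delay functions with a constant service cost \citep{BPU2026} or size-dependent penalties \citep{KN2025}. In online joint replenishment \citep{BKLMS2008}, requests may be served out of order, which changes both the available algorithms and the benchmark.

\subsection{Contributions}

All results are for in-order processing and monotone subadditive costs.
\begin{itemize}
\item We give a randomized algorithm that is $1/(1-e^{-\Gamma})$-competitive against an oblivious adversary. If $\Gamma$ is unknown, it achieves $1+0.771/\Gamma\le2.542$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Both ratios are below $1+1/\Gamma$ for every $\Gamma$.
\item We give a deterministic algorithm that does not use $\Gamma$ and pays at most the optimum's waiting time plus $1+1/\Gamma$ times the optimum's processing cost (Theorem~\ref{thm:main}).
\item For each $\Gamma<1$, in the worst case over cost functions with that $\Gamma$, we raise the deterministic lower bound from $1/\Gamma$ to $2+\frac{5(1-\Gamma)}{9(3\Gamma-1)}$, and to $(3+\sqrt5)/2$ when $\Gamma=\frac12$ (Theorem~\ref{thm:lower}). No deterministic algorithm can therefore match our randomized guarantee (Corollary~\ref{cor:separation}).
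\item In the same worst-case sense, we show that $1+1/\Gamma$ is optimal among deterministic algorithms that empty the queue with each batch (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Organization}

Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:offline} derives deadlines from the discounted offline problem, and Sec.~\ref{sec:online} turns them into online algorithms. The lower bounds are proved in Sec.~\ref{sec:lower-bound}. Sec.~\ref{sec:numerical} tabulates the old and new bounds, and Sec.~\ref{sec:conclusion} lists what remains open.

\section{Model}
\label{sec:model}

We use the model of \citet{BEV2023}. Samples $1,\ldots,n$ have arrival times $0\le a_1\le\cdots\le a_n$ and features $v_1,\ldots,v_n$ from a finite set $\mathcal F$. A schedule partitions the samples into batches and processes the batches at distinct times, so that sample $i$ is processed at a time $d_i\ge a_i$. A batch whose features form the multiset $\cX$ costs $f(\cX)\ge0$. Unions of multisets add multiplicities, and we identify a set of samples with its multiset of features.

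\begin{assumption}
\label{assm:f}
The function $f$ satisfies (i) $f(\emptyset)=0$, (ii) $f(\cY)\le f(\cX)$ whenever $\cY\subseteq\cX$, and (iii) $f(\cX\cup\cY)\le f(\cX)+f(\cY)$ for all $\cX,\cY$.
\end{assumption}

\begin{assumption}
\label{assm:order}
Every schedule, online or offline, has $d_i\le d_{i'}$ whenever $a_i\le a_{i'}$.
\end{assumption}

In particular, simultaneous arrivals share a batch. We exclude $f\equiv0$, and take the infimum in \eqref{eq:gamma} over pairs with a positive denominator. The waiting time, processing cost, and total cost of a schedule \ALG\ are
\begin{align*}
W^{\ALG}=\sum_{i=1}^n(d_i-a_i),\qquad
F^{\ALG}=\sum_{\text{batches }\mathcal B}f(\mathcal B),\qquad
J^{\ALG}=W^{\ALG}+F^{\ALG}.
\end{align*}
\citet{BEV2023} divide these quantities by $n$, which affects no ratio. We write \OPT\ for any schedule of minimum total cost.

An online algorithm knows $f$. At time $t$ it has seen the $n(t)=|\{i:a_i\le t\}|$ samples that have arrived, and it knows nothing about later ones, including whether there are any. We call it \emph{exhaustive} if each of its batches contains all the samples waiting at that time. \WTA\ is exhaustive, and so are our algorithms.

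\begin{definition}
An online algorithm \ALG\ is \emph{$\rho$-competitive} if $\mathbb E[J^{\ALG}]\le\rho J^{\OPT}$ on every instance. The expectation is over the algorithm's random choices, if any, and the instance is fixed independently of them (an \emph{oblivious} adversary).
\end{definition}

\section{The Offline Problem}
\label{sec:offline}

For $z\ge0$, let the \emph{$z$-cost} of a schedule be $W+zF$, and call a schedule \emph{$z$-optimal} if it minimizes this quantity. An index $k$ is a \emph{cut} if $k\in\{0,n\}$ or $a_k<a_{k+1}$. By Assumption~\ref{assm:order}, the samples that a schedule has processed by any given time are $1,\ldots,k$ for some cut $k$. Write $f(k,l)=f(\{v_{k+1},\ldots,v_l\})$, so that $f(k,k)=0$.

For a cut $k$, let $V_z(k)$ be the minimum $z$-cost of the instance formed by the first $k$ samples. A $z$-optimal schedule processes each batch when its last member arrives. Hence $V_z(0)=0$ and
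\begin{align}
V_z(l)=\min_{\text{cuts }k<l}\Big\{V_z(k)+zf(k,l)+\sum_{i=k+1}^{l}(a_l-a_i)\Big\},
\label{eq:dp}
\end{align}
which is the shortest-path recursion of \citet{BEV2023} for the cost function $zf$. Removing samples from a schedule cannot raise its $z$-cost, so $V_z(k)$ is nondecreasing in $k$. We abbreviate $V(z)=V_z(n)$.

\begin{lemma}
\label{lem:envelope}
The function $V$ is continuous, nondecreasing, and piecewise linear with finitely many pieces. It satisfies $V(0)=0$ and $V(1)=J^{\OPT}$. If $V$ is differentiable at $z>0$, then every $z$-optimal schedule has processing cost $V'(z)$.
\end{lemma}
\begin{proof}
$V$ is the minimum of finitely many nondecreasing affine functions $W+zF$, one for each partition into batches. Processing every sample on arrival gives $V(0)=0$, and $V(1)=J^{\OPT}$ by definition. The affine function of a $z$-optimal schedule lies above $V$ and touches it at $z$, so its slope is $V'(z)$.
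\end{proof}

Now fix $z>0$. At time $t$, give each cut $k$ the score
\begin{align}
G_t(k)=\sum_{i=1}^k(t-a_i)-V_z(k).
\label{eq:score}
\end{align}
This is the amount saved by having processed the first $k$ samples $z$-optimally, compared with keeping all of them waiting until $t$. The \emph{leader} $\ell(t)$ is the largest cut that maximizes $G_t$.

The leader can be found online. Indeed, $n(t)$ is a cut, and every cut $k>n(t)$ has $G_t(k)<G_t(n(t))$, because the additional terms $t-a_i$ are negative and $V_z$ is nondecreasing. Thus $\ell(t)\le n(t)$, and $\ell(t)$ depends only on the samples that have arrived by time $t$.

For cuts $k<l$, the difference $G_t(l)-G_t(k)$ is continuous, strictly increasing, and unbounded in $t$. It follows that $\ell$ is a nondecreasing, right-continuous step function, equal to $0$ for $t<a_1$ and to $n$ for large $t$. Define the \emph{deadline} of sample $i$ by
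\begin{align*}
D_i=\min\{t:\ell(t)\ge i\}\ge a_i .
\end{align*}
Meeting these deadlines keeps the waiting time small, and it is no restriction on a $z$-optimal schedule.

\begin{lemma}
\label{lem:deadlines}
For every $z>0$, the following hold.
\begin{enumerate}
\item[(i)] $\sum_{i=1}^n(D_i-a_i)=V(z)$.
\item[(ii)] For every $t$, every $z$-optimal schedule has processed at least $\ell(t)$ samples by time $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $\ell$ jumps from $k$ to $l$ at time $t$. Then $D_i=t$ for $k<i\le l$. By continuity, both $k$ and $l$ maximize $G_t$, so
\begin{align*}
\sum_{i=k+1}^l(D_i-a_i)=V_z(l)-V_z(k).
\end{align*}
Summing over the jumps gives $V_z(n)$.

(ii) Suppose that a schedule $S$, with processing times $d_i$, has processed exactly $k<l=\ell(t)$ samples by time $t$. Let $Q$ be $\sum_{i>l}(d_i-a_i)$ plus $z$ times the cost of the batches that $S$ processes after $t$. The batches processed by time $t$ have $z$-cost at least $V_z(k)$, and $d_i>t$ for $i>k$. The $z$-cost of $S$ is therefore strictly greater than
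\begin{align*}
V_z(k)+\sum_{i=k+1}^l(t-a_i)+Q\ \ge\ V_z(l)+Q,
\end{align*}
where the inequality is $G_t(l)\ge G_t(k)$.

Consider instead a $z$-optimal schedule for the first $l$ samples, which finishes at time $a_l\le t$, followed by the batches of $S$ after $t$ with the samples $1,\ldots,l$ removed. This is a valid schedule, and its $z$-cost is at most $V_z(l)+Q$ because $f$ is monotone. So $S$ is not $z$-optimal.
\end{proof}

\section{Competitive Online Algorithms}
\label{sec:online}

The algorithm \textsc{ClearOnLead}, or $\COL(z)$, empties the queue whenever the leader overtakes the number of samples processed so far (Alg.~\ref{alg:col}). Its randomized version $\RCOL(\beta)$, for a parameter $\beta>0$, draws $z\in(0,1]$ once from the density
\begin{align}
p(z)=\frac{\beta e^{\beta z}}{e^\beta-1}
\label{eq:density}
\end{align}
and then runs $\COL(z)$.

\begin{algorithm}[h!]
\caption{\textsc{ClearOnLead}, $\COL(z)$}
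\label{alg:col}
\textbf{Initialize:} $x\gets0$
\begin{algorithmic}[1]
\State At each time $t$:
\If{samples arrive at time $t$}
  \State Compute $V_z(n(t))$ from \eqref{eq:dp}
\EndIf
\State $\ell(t)\gets$ the largest cut $k\le n(t)$ that maximizes \eqref{eq:score}
\If{$\ell(t)>x$}
  \State Process samples $x+1,\ldots,n(t)$ as one batch and set $x\gets n(t)$
\EndIf
\end{algorithmic}
\end{algorithm}

Between arrivals, the leader follows the upper envelope of at most $n+1$ lines with sorted slopes, which can be computed in linear time. A whole run thus takes $O(n^2)$ arithmetic operations and evaluations of $f$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{assm:f} and~\ref{assm:order}, the following hold on every instance.
\begin{enumerate}
\item[(i)] The deterministic algorithm $\COL(1)$ satisfies
\begin{align*}
J^{\COL(1)}\le W^{\OPT}+\Big(1+\frac1\Gamma\Big)F^{\OPT}.
\end{align*}
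\item[(ii)] For $0<\beta\le\Gamma$, and against an oblivious adversary,
\begin{align*}
\mathbb E\big[J^{\RCOL(\beta)}\big]\le\Big(1+\frac{\beta}{\Gamma(e^\beta-1)}\Big)J^{\OPT}.
\end{align*}
\end{enumerate}
\end{theorem}

Part (i) implies the best guarantee known for \WTA, without any tuning to $\Gamma$ and with the coefficient of $W^{\OPT}$ reduced from $1+1/\Gamma$ to $1$. Since $\beta<e^\beta-1$, the ratio in part (ii) is always below $1+1/\Gamma$. Two choices of $\beta$ are of particular interest.

\begin{corollary}
\label{cor:main}
In the setting of Theorem~\ref{thm:main}(ii):
\begin{enumerate}
\item[(i)] $\RCOL(\Gamma)$ is $1/(1-e^{-\Gamma})$-competitive.
\item[(ii)] $\RCOL(\frac12)$, which does not use $\Gamma$, is $(1+0.771/\Gamma)$-competitive, and hence $2.542$-competitive.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), note that $1+1/(e^\Gamma-1)=1/(1-e^{-\Gamma})$. For (ii), use $\Gamma\ge\frac12$ and $1/(2(\sqrt e-1))<0.771$.
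\end{proof}

The theorem rests on the following lemma, which we prove in Sec.~\ref{sec:key}.

\begin{lemma}
\label{lem:key}
For every $z>0$ and every $z$-optimal schedule $S$,
\begin{align*}
W^{\COL(z)}\le V(z)\qquad\text{and}\qquad F^{\COL(z)}\le\frac1\Gamma F^S .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:key} with $z=1$ and $S=\OPT$, since $V(1)=W^{\OPT}+F^{\OPT}$.

For part (ii), Lemmas~\ref{lem:envelope} and~\ref{lem:key} give $J^{\COL(z)}\le V(z)+V'(z)/\Gamma$ for all but finitely many $z\in(0,1]$. As $V(0)=0$, integration by parts yields
\begin{align*}
\int_0^1p(z)V(z)\,dz=\int_0^1\frac{e^\beta-e^{\beta z}}{e^\beta-1}\,V'(z)\,dz .
\end{align*}
Adding $\frac1\Gamma\int_0^1p(z)V'(z)\,dz$, we obtain
\begin{align*}
\mathbb E\big[J^{\RCOL(\beta)}\big]\le\int_0^1\frac{e^\beta-(1-\beta/\Gamma)e^{\beta z}}{e^\beta-1}\,V'(z)\,dz .
\end{align*}
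Because $\beta\le\Gamma$, the fraction is largest at $z=0$, where it equals $1+\beta/(\Gamma(e^\beta-1))$. The claim follows from $V'\ge0$ and $\int_0^1V'(z)\,dz=J^{\OPT}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

By any time $t$, the algorithm has processed at least $\ell(t)$ samples. Each sample $i$ is therefore processed by its deadline $D_i$, and Lemma~\ref{lem:deadlines}(i) gives $W^{\COL(z)}\le V(z)$.

For the processing cost, let $s_1<\cdots<s_m$ be the times of the algorithm's batches. Put $x_0=0$ and $x_j=n(s_j)$, so that batch $j$ consists of the samples $x_{j-1}+1,\ldots,x_j$ and $x_m=n$. Let $k_j$ be the number of samples that $S$ has processed by time $s_j$. The condition that triggers batch $j$, together with Lemma~\ref{lem:deadlines}(ii), gives
\begin{align*}
x_{j-1}<\ell(s_j)\le k_j\le x_j .
\end{align*}
In words, a batch of $S$ ends within every batch of the algorithm. Put $k_0=0$ and $k_{m+1}=n$. We split batch $j$ at $k_j$, and pair the second piece of each batch with the first piece of the next:
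\begin{align*}
F^{\COL(z)}&\le\sum_{j=1}^m\big(f(x_{j-1},k_j)+f(k_j,x_j)\big)\\
&=\sum_{j=0}^m\big(f(k_j,x_j)+f(x_j,k_{j+1})\big)
\le\frac1\Gamma\sum_{j=0}^mf(k_j,k_{j+1}).
\end{align*}
The first inequality is subadditivity, and the second is the definition of $\Gamma$. Each set $\{k_j+1,\ldots,k_{j+1}\}$ is a (possibly empty) union of batches of $S$, and these sets are disjoint. By subadditivity again, the last sum is at most $F^S$.\hfill$\square$

\begin{remark}
\label{rem:tcp}
Suppose that a nonempty batch costs a fixed charge plus a sum of per-sample costs. The proof shows that $\COL(z)$ uses no more batches than $S$, so $F^{\COL(z)}\le F^S$ and Theorem~\ref{thm:main} holds with $1$ in place of $\Gamma$. Thus $\COL(1)$ and $\RCOL(1)$ recover the known optimal ratios $2$ and $e/(e-1)$ for TCP acknowledgement.
\end{remark}

\section{Lower Bounds for the Competitive Ratio}
\label{sec:lower-bound}

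If $\Gamma=1$, then $f$ is additive and it is optimal to process each sample on arrival. For every other value of $\Gamma$, there are cost functions that are much harder for deterministic algorithms than the bound $1/\Gamma$ indicates.

\begin{theorem}
\label{thm:lower}
Let $\Gamma\in[\frac12,1)$ and $\epsilon>0$. For each of the following statements, there are a finite feature set and a function $f$, satisfying Assumption~\ref{assm:f} and $\Gamma(f)=\Gamma$, for which the statement holds.
\begin{enumerate}
\item[(i)] Every deterministic exhaustive algorithm has competitive ratio at least $1+\frac1\Gamma-\epsilon$.
\item[(ii)] Every deterministic algorithm has competitive ratio at least $2+\frac{5(1-\Gamma)}{9(3\Gamma-1)}-\epsilon$.
\item[(iii)] If $\Gamma=\frac12$, every deterministic algorithm has competitive ratio at least $\frac{3+\sqrt5}{2}-\epsilon$.
\end{enumerate}
\end{theorem}

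Part (i) matches the guarantees of \WTA\ and $\COL(1)$. Part (ii) separates deterministic from randomized algorithms.

\begin{corollary}
\label{cor:separation}
For every $\Gamma\in[\frac12,1)$, there is a function $f$ satisfying Assumption~\ref{assm:f} and $\Gamma(f)=\Gamma$ for which no deterministic algorithm is $1/(1-e^{-\Gamma})$-competitive.
\end{corollary}
\begin{proof}
The inequality $\coth u\le\frac1u+\frac u3$ for $u>0$ gives
\begin{align*}
\frac1{1-e^{-\Gamma}}=\frac12+\frac12\coth\frac\Gamma2\le\frac12+\frac1\Gamma+\frac\Gamma{12}.
\end{align*}
Subtract the right side from $2+\frac{5(1-\Gamma)}{9(3\Gamma-1)}$ and multiply by $36\Gamma(3\Gamma-1)>0$. With $x=\Gamma-\frac12\in[0,\frac12)$, the result is
\begin{align*}
36-142\Gamma+145\Gamma^2-9\Gamma^3=\tfrac18-\tfrac{15}4x+\tfrac{263}2x^2-9x^3\ge\tfrac18-\tfrac{15}4x+127x^2 .
\end{align*}
This quadratic has a negative discriminant, so it is positive. Now apply Theorem~\ref{thm:lower}(ii) with $\epsilon$ small enough.
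\end{proof}

All three parts of Theorem~\ref{thm:lower} use bursts of rapidly growing size, each released after the algorithm has processed the previous one. A schedule that holds everything until the end then waits hardly longer than the algorithm, so the algorithm's waiting time alone is nearly $J^{\OPT}$ or more. A second schedule hardly waits at all, and we compare its processing cost with the algorithm's. We first set up this common argument.

\subsection{Cost functions and rounds}

Choose $\theta\in(0,1)$ close enough to $1$ that $(2\Gamma)^{1/\theta}<2$, and define $c\ge0$ by
\begin{align}
\Big(\frac{1+2c}{1+c}\Big)^\theta=2\Gamma .
\qquad\text{As }\theta\to1,\quad c\to c_0=\frac{2\Gamma-1}{2-2\Gamma}.
\label{eq:c}
\end{align}
There will be one \emph{free} feature and finitely many \emph{priced} ones. Let $h$ be a monotone subadditive function on sets of priced features, equal to $0$ on the empty set and to $1$ on singletons. For a multiset $\cX$, let $h(\cX)$ be the value of $h$ on the set of priced features in $\cX$, and let $\nu(\cX)$ count the priced elements of $\cX$ with multiplicity. Note that $h\le\nu$. Define
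\begin{align*}
g(\cX)=h(\cX)+c\,\nu(\cX),\qquad f(\cX)=g(\cX)^\theta .
\end{align*}

\begin{lemma}
\label{lem:curvature}
This function $f$ satisfies Assumption~\ref{assm:f}, and $\Gamma(f)=\Gamma$.
\end{lemma}
\begin{proof}
Both $g$ and $u\mapsto u^\theta$ are monotone and subadditive and vanish at zero, which gives Assumption~\ref{assm:f}. Let $u=\nu(\cX)+\nu(\cY)$ and $w=h(\cX)+h(\cY)\le u$. Since $h$ is monotone,
\begin{align*}
g(\cX\cup\cY)\ge\frac w2+cu\ge\frac{1+2c}{2+2c}\,(w+cu)=\frac{1+2c}{1+c}\cdot\frac{g(\cX)+g(\cY)}2 .
\end{align*}
Raising this to the power $\theta$, and using concavity and \eqref{eq:c}, gives $f(\cX\cup\cY)\ge\Gamma\,(f(\cX)+f(\cY))$. Equality holds when $\cX$ and $\cY$ each consist of one copy of the same priced feature.
\end{proof}

Fix an integer $N\ge2$ and a deterministic algorithm \ALG. Our instances have $m$ rounds, where round $j$ is a time interval $[r_j,r_{j+1})$ and $r_1=0$. Put
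\begin{align*}
M_j=(2Nm)^j,\qquad\delta_j=\frac1{NmM_j}.
\end{align*}
At time $r_j$, a \emph{burst} of $M_j$ samples arrives. One of them, the \emph{head}, is priced, and the others are free. At most $N-1$ further samples, all priced, arrive during the round. By Assumption~\ref{assm:order}, \ALG\ processes the whole burst at one time $r_j+\tau_j$. We will always end the round so that
\begin{align}
r_j+\tau_j<r_{j+1}\le r_j+\tau_j+N\delta_j .
\label{eq:round}
\end{align}
Such an instance can be built round by round, because \ALG\ is deterministic, its actions before time $r$ depend only on arrivals before $r$, and it must process the burst even if no further round follows. Let $\cZ_j$ be the set of samples that \ALG\ processes during round $j$.

\begin{lemma}
\label{lem:rounds}
Fix $\theta$, $N$, and constants $R,C>0$. Suppose that an instance of this form has the following properties.
\begin{enumerate}
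\item[(a)] Each $\cZ_j$ contains at most $2N$ priced samples.
\item[(b)] Some schedule \REF\ processes burst $j$ by time $r_j+N\delta_j$ for every $j$, and all samples by time $r_{m+1}$.
\item[(c)] $\sum_{j=1}^m g(\cZ_j)\ge R\sum_{\mathcal B}g(\mathcal B)-C$, where $\mathcal B$ ranges over the batches of \REF.
\end{enumerate}
Then, with $H=2N(1+c)$,
\begin{align*}
\frac{J^{\ALG}}{J^{\OPT}}\ge1+RH^{\theta-1}-o(1)\qquad\text{as }m\to\infty,
\end{align*}
where the error term does not depend on $h$ or on \ALG.
\end{lemma}
\begin{proof}
Write $W$, $F$, and $J$ for the costs of \ALG. Since $W\ge\sum_jM_j\tau_j$ and $\sum_jM_jN\delta_j=1$, \eqref{eq:round} gives
\begin{align}
\sum_{j=1}^mM_j(r_{j+1}-r_j)\le W+1 .
\label{eq:lengths}
\end{align}
Apart from burst $j$, the number of samples that arrive before $r_{j+1}$ is at most
\begin{align}
\sum_{i<j}M_i+jN\le(2+N)(2Nm)^{j-1}\le\frac{M_j}m .
\label{eq:others}
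\end{align}
By \eqref{eq:lengths} and \eqref{eq:others}, the schedule with a single batch at time $r_{m+1}$ shows that
\begin{align}
J^{\OPT}\le\Big(1+\frac1m\Big)(W+1)+\big(Nm(1+c)\big)^\theta .
\label{eq:opt1}
\end{align}
In \REF, the bursts wait at most $\sum_jM_jN\delta_j=1$ in total. By \eqref{eq:lengths} and \eqref{eq:others}, the other samples wait at most $(W+1)/m$ in total. Hence
\begin{align}
J^{\OPT}\le F^{\REF}+1+\frac{W+1}m .
\label{eq:opt2}
\end{align}

Each $\cZ_j$ contains the head of round $j$, so $1\le g(\cZ_j)\le H$ by (a). Thus $f(\cZ_j)\ge1$ and $f(\cZ_j)\ge H^{\theta-1}g(\cZ_j)$. Subadditivity gives $F\ge\sum_jf(\cZ_j)$. Also $f\le g$, because $g$ takes no value in $(0,1)$. With (c), we get
\begin{align}
F\ge m\qquad\text{and}\qquad F\ge H^{\theta-1}\big(RF^{\REF}-C\big).
\label{eq:Falg}
\end{align}
Since $J\ge m$, $J\ge W$, and $\theta<1$, constants and the terms of order $W/m$ or $m^\theta$ are all $o(J)$. So \eqref{eq:opt1} gives $W\ge J^{\OPT}-o(J)$, while \eqref{eq:opt2} and \eqref{eq:Falg} give $F\ge RH^{\theta-1}J^{\OPT}-o(J)$. Adding these two inequalities proves the lemma.
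\end{proof}

In both constructions below, $h$ depends on $m$ but not on \ALG. We choose $N$ first, then $\theta$ near $1$ so that $H^{\theta-1}$ is near $1$, and finally $m$ large. A single function $f$ then works against all the algorithms under consideration.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $N=2$, let the priced features be $1,\ldots,m+1$, and let $h$ count distinct priced features. The head of round $j$ has feature $b_j$, where $b_1=1$. There are two kinds of rounds.
\begin{itemize}
\item If \ALG\ processes the burst before time $r_j+\delta_j$, the round is \emph{short}. We set $r_{j+1}=r_j+\delta_j$ and $b_{j+1}=b_j$.
\item Otherwise the round is \emph{long}. One sample with feature $b_j+1$ arrives at time $r_j+\delta_j$, and \ALG, being exhaustive, processes it with the burst. We set $r_{j+1}=r_j+\tau_j+\delta_j$ and $b_{j+1}=b_j+1$.
\end{itemize}
Both kinds satisfy \eqref{eq:round} and (a). We have $g(\cZ_j)=1+c$ in a short round and $g(\cZ_j)=2(1+c)$ in a long one. If $L$ rounds are long, there are $m+L$ priced samples, and
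\begin{align*}
\sum_jg(\cZ_j)=(1+c)(m+L).
\end{align*}

Let \REF\ empty its queue at the start of each long round and at time $r_{m+1}$. A burst then waits only through consecutive short rounds, so burst $j$ waits at most $\sum_{i\ge j}\delta_i\le2\delta_j$. This is (b). In each of the at most $L+1$ batches of \REF, all priced samples have the same feature. As $L\le m$,
\begin{align*}
\sum_{\mathcal B}g(\mathcal B)\le L+1+c(m+L)\le\big(\tfrac12+c\big)(m+L)+1 .
\end{align*}
So (c) holds with $R=C=(2+2c)/(1+2c)$. By \eqref{eq:c}, $R\to1/\Gamma$ as $\theta\to1$, and Lemmas~\ref{lem:curvature} and~\ref{lem:rounds} complete the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}

A general algorithm may leave part of its queue behind. We therefore offer it several places to end a batch, at increasing prices. If it takes the last one, \REF\ takes the first. Otherwise \REF\ goes one sample further than the algorithm, and the next round makes that sample expensive to have left behind.

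Fix $\sigma$ with $1<\sigma<(1+\sqrt5)/2$, and define
\begin{align*}
P_1=1,\qquad P_{i+1}=\min\Big\{\sigma,\frac{P_i+1}\sigma\Big\}.
\end{align*}
The iterates of $u\mapsto(u+1)/\sigma$ starting from $1$ increase to $1/(\sigma-1)>\sigma$. Hence there is a first index $N\ge2$ with $P_N=\sigma$, and
\begin{align}
1=P_1<\cdots<P_N=\sigma<2,\qquad P_i+1\ge\sigma P_{i+1}\quad(i<N).
\label{eq:prices}
\end{align}

\paragraph{The cost function}
The priced features are the triples $(j,k,i)$ with \emph{round} $j\in\{1,\ldots,m\}$, \emph{label} $k\in\{1,\ldots,N\}$, and \emph{position} $i\in\{1,\ldots,N\}$. A \emph{package} is either a single priced feature, at price $1$, or one of the sets
\begin{align*}
A(j,k,i)=\{(j,k,i'):i'\le i\}\cup\{(j-1,k',i'):1\le k'\le N,\ i'>k\},
\end{align*}
at price $P_i$. The second set in this union is empty when $j=1$. Let $h$ be the minimum total price of packages covering a given set. It is monotone and subadditive, and equals $1$ on singletons.

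\paragraph{The instance}
Put $k_0=y_0=N$. In round $j$, a sample with feature $(j,k_{j-1},i)$ arrives at time $r_j+(i-1)\delta_j$ for $i=1,\ldots,N$, the first being the head. Set $r_{j+1}=r_j+\tau_j+N\delta_j$. Let $y_j\in\{1,\ldots,N\}$ be the number of these $N$ samples that \ALG\ processes before $r_{j+1}$, and set
\begin{align*}
k_j=\begin{cases}y_j+1&\text{if }y_j<N,\\ 1&\text{if }y_j=N.\end{cases}
\end{align*}
By \eqref{eq:prices}, in either case
\begin{align}
P_{y_j}+\mathbf 1[y_j<N]\ge\sigma P_{k_j}\qquad(1\le j\le m).
\label{eq:response}
\end{align}

\paragraph{The cost of the algorithm}
The priced samples in $\cZ_j$ are those at positions $y_{j-1}+1,\ldots,N$ of round $j-1$ and at positions $1,\ldots,y_j$ of round $j$. This gives (a). We claim that
\begin{align}
h(\cZ_j)\ge P_{y_j}+\mathbf 1[y_{j-1}<N].
\label{eq:cover}
\end{align}
Take any cover, and consider those of its packages that contain one of the features $(j,k_{j-1},i)$ with $i\le y_j$. Each of them is a singleton, a set $A(j,k_{j-1},\cdot)$, or a set $A(j+1,\cdot,\cdot)$. If there are at least two, their total price is at least $2>P_{y_j}$. If there is only one, it contains the head, which no set $A(j+1,\cdot,\cdot)$ does. It is then a singleton with $y_j=1$, or a set $A(j,k_{j-1},i)$ with $i\ge y_j$, and its price is again at least $P_{y_j}$.

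If $y_{j-1}<N$, then $\cZ_j$ also contains the sample at position $k_{j-1}$ of round $j-1$. None of the packages just considered covers it: $A(j,k_{j-1},\cdot)$ contains only later positions of round $j-1$, and the others contain nothing from that round. A further package, of price at least $1$, is needed. This proves \eqref{eq:cover}.

Let $K=\sum_{j=1}^mP_{k_j}\ge m$. Summing \eqref{eq:cover} and using \eqref{eq:response} gives $\sum_jh(\cZ_j)\ge\sigma K-1$. Also $\sum_j\nu(\cZ_j)\ge N(m-1)$, so
\begin{align}
\sum_jg(\cZ_j)\ge\sigma K+cNm-1-cN .
\label{eq:galg}
\end{align}

\paragraph{The reference schedule}
Let \REF\ empty its queue in each round $j$ when the sample at position $k_j$ arrives, and once more at time $r_{m+1}$. This satisfies (b). The priced features of its $j$th batch lie in the package $A(j,k_{j-1},k_j)$, and its final batch has fewer than $N$ samples. Hence
\begin{align}
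\sum_{\mathcal B}g(\mathcal B)\le K+cNm+N .
\label{eq:gref}
\end{align}
Put $R=(\sigma+cN)/(1+cN)$. Then $\sigma-R=(R-1)cN\ge0$, so $K\ge m$ implies $\sigma K+cNm\ge R(K+cNm)$. By \eqref{eq:galg} and \eqref{eq:gref}, (c) holds with $C=RN+1+cN$.

Lemmas~\ref{lem:curvature} and~\ref{lem:rounds} now give lower bounds arbitrarily close to
\begin{align}
1+\frac{\sigma+c_0N}{1+c_0N}=2+\frac{\sigma-1}{1+c_0N}.
\label{eq:general}
\end{align}
For $\sigma=\frac{14}9$, the prices are $1,\frac97,\frac{72}{49},\frac{14}9$, so $N=4$. Since $1+4c_0=(3\Gamma-1)/(1-\Gamma)$, this proves (ii). If $\Gamma=\frac12$, then $c_0=0$ and \eqref{eq:general} equals $1+\sigma$. Taking $\sigma$ close to $(1+\sqrt5)/2$ proves (iii).\hfill$\square$

\section{Numerical Comparison}
\label{sec:numerical}

Table~\ref{tab:bounds} evaluates the bounds for several values of $\Gamma$. Of the costs in the experiments of \citet{BEV2023}, $\sqrt{|\cX|}$ has $\Gamma=1/\sqrt2$, while $\log(1+|\cX|)$ and $\min\{3|\cX|,10\}$ have $\Gamma=\frac12$. Randomization lowers the guarantee from $2.414$ to $1.973$ for the first, and from $3$ to below $2.542$ for the other two.

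\begin{table}[h!]
\centering
\begin{tabular}{l|ccccc}
\hline
$\Gamma$ & $1/2$ & $0.6$ & $1/\sqrt2$ & $0.9$ & $\to1$\\
\hline
Previous upper bound, $1+1/\Gamma$ & 3.000 & 2.667 & 2.414 & 2.111 & 2.000\\
Randomized, $\Gamma$ unknown (Corollary~\ref{cor:main}(ii)) & 2.542 & 2.285 & 2.090 & 1.857 & 1.771\\
Randomized, $\Gamma$ known (Corollary~\ref{cor:main}(i)) & 2.541 & 2.216 & 1.973 & 1.685 & 1.582\\
\hline
Previous deterministic lower bound, $1/\Gamma$ & 2.000 & 1.667 & 1.414 & 1.111 & 1.000\\
New deterministic lower bound (Theorem~\ref{thm:lower}) & 2.618 & 2.278 & 2.145 & 2.033 & 2.000\\
\hline
\end{tabular}
\caption{The stated bounds, rounded to three decimals. The last row is a worst case over cost functions with the given $\Gamma$. The other rows hold for each such function.}
\label{tab:bounds}
\end{table}

\section{Conclusions and Future Research Directions}
\label{sec:conclusion}

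Deadlines read from a randomly discounted offline problem lower the competitive ratio of in-order batching from $1+1/\Gamma$ to $1/(1-e^{-\Gamma})$ against an oblivious adversary. For every $\Gamma<1$, no deterministic algorithm can give this guarantee for all cost functions. The best worst-case ratio of deterministic exhaustive algorithms is exactly $1+1/\Gamma$, and that of arbitrary deterministic algorithms tends to $2$ as $\Gamma$ increases to $1$.

Two gaps remain. For arbitrary deterministic algorithms and general costs, the optimal ratio lies between $(3+\sqrt5)/2$ and $3$. We have not found a deterministic algorithm with a ratio below $3$, and Theorem~\ref{thm:lower}(i) shows that any such algorithm must sometimes leave samples in the queue. Nor have we shown that our randomized ratio is optimal: for general costs, the best lower bound we know is $e/(e-1)$, inherited from TCP acknowledgement.

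Finally, our lower bounds use many features, including a free one. They leave open whether better ratios are possible when the cost depends only on the size of the batch.

\end{document}
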